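# When is unconstrained convex least squares consistent? A criterion for doubling designs on arbitrary bounded convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study least squares over all convex functions, with no bound on values or slopes, on an arbitrary bounded convex domain in $\mathbb R^d$, $d\ge2$. The regression function is bounded but need not be convex. The errors are subexponential and independent of the design, whose density satisfies a doubling condition that allows it to vanish at the boundary. Let $D$ be the halfspace depth of the design law and $v_n$ the expected number of vertices of the design hull. The solutions are jointly stochastically bounded at points $x_n$ if and only if $nD(x_n)\to\infty$. If the errors are unbounded above, the smallest supremum norm of a solution has exact order $v_n$, and, for $1<p<\infty$, some choice of solution is $L^p$-consistent for the convex projection if and only if $v_n=o(n^{1/p})$. In dimension three, with such errors and a density bounded above and below, $L^2$-consistency is therefore possible exactly when the boundary has zero Gauss curvature almost everywhere. We also bound the in-sample error by averaging the known rate for the cube over the local sample sizes $nD(X)$. A trimmed solution attains this bound in $L^2$. For $d\le4$ and Gaussian errors, the bound is minimax up to logarithms for every such design.

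**MSC 2020 subject classifications:** Primary 62G08, 62G20; secondary 52A22.

**Keywords and phrases:** Convex regression, model misspecification, boundary behavior, halfspace depth, random polytopes.

**Contents:** 1. Introduction. 2. Notation and Definitions. 3. Main Theorems on Consistency. 4. Convergence Rates. Appendix A: Proofs.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be iid, where $X$ has law $P$ on $\Omega$ and $Y=f_*(X)+\varepsilon$. A convex regression estimator $\hat g_n$ is any solution of

$$\text{minimize }\ \varphi_n(g)\triangleq\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2\qquad\text{subject to } g:\Omega\to\mathbb R\text{ convex}.\tag{1.1}$$

The solutions form a set $\hat{\mathcal G}_n$. They agree at the design points and may differ elsewhere. We do not assume that $f_*$ is convex, so the target is the $L^2(P)$ projection $g_*$ of $f_*$ onto the convex functions.

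Lim [16] studied this problem on the cube. Under the extra constraint $|g|\le B$, she obtained the rate

$$b_n=\begin{cases}n^{-4/(d+4)},& d<4,\\ n^{-1/2}\log n,& d=4,\\ n^{-2/d},& d>4\end{cases}\tag{1.2}$$

for the squared $L^2$ error. She left open whether the estimator is stochastically bounded near the boundary when this constraint is removed. The question matters because the main attraction of (1.1) is that it has no tuning parameter.

We answer it on every bounded convex domain, in terms of

$$D(x)\triangleq\inf\{P(H):H\text{ is a closed halfspace containing }x\},$$
$$v_n\triangleq\mathbb E\,\#\{\text{vertices of }\operatorname{conv}(X_1,\dots,X_n)\}.$$

Throughout, $f_*$ is bounded, $\varepsilon$ is subexponential and independent of $X$, and the design density satisfies the doubling condition A2 of Section 3. The boundary need not be smooth or polyhedral. Our results are the following.

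1. **Depth determines where the estimator is bounded** (Theorem 3.1). The solutions are jointly stochastically bounded at $x_n$ if and only if $nD(x_n)\to\infty$. When $f_*$ is convex and uniformly continuous, the same condition characterizes their joint consistency at $x_n$.

2. **The size of the design hull determines global consistency** (Theorem 3.2). Suppose that $\varepsilon$ is unbounded above. The smallest supremum norm of a solution has exact order $v_n$. For $1<p<\infty$, an $L^p(P)$-consistent choice of solution exists if and only if
$$v_n=o(n^{1/p}).\tag{1.3}$$
One explicit choice works whenever any does. It follows that the $L^2$ assertion in Corollary 3.2 of [16] can fail for every choice of solution (Corollary 3.3).

3. **Depth determines a convergence rate on every domain** (Theorems 4.1 and 4.2). The in-sample squared error is $\mathcal O_{\mathbb P}(r_n)$, where
$$r_n\triangleq\mathbb E\,b_{2+nD(X)}.\tag{1.4}$$
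Deleting the steep affine pieces of our explicit solution gives the same rate in $L^2(P)$. For $d\le4$ and Gaussian errors, $r_n$ is the minimax rate up to logarithmic factors.

The closest earlier work falls into three groups.

1. Consistency on compact subsets of $\Omega$ is proved in [19], [17] and, under misspecification, [16]. Rates for (1.1) under a fixed grid design on a polytope are given in [14].
2. Random-design rates under a bound on values or slopes appear in [2], [12], [13], [14], [16], [21] and [5]. Han and Wellner [12] showed that, under a bound on values alone, polytopes and smooth domains have different minimax rates. Formula (1.4) covers both cases and the domains between them.
3. Balázs, György and Szepesvári [2] observed that nearby design points can create slopes large enough to make the expected loss infinite. Ghosal and Sen [11] and Liao et al. [15] proved inconsistency, and unboundedness of subgradients, at an endpoint of an interval and at a corner of a cube, respectively. These results do not decide whether the integrated loss tends to zero in probability.

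Our main tool is a comparison principle (Proposition A.1). If a solution lies above a convex barrier, then at deep points it exceeds the barrier by at most a constant multiple of the largest amount by which $f_*$ does. Testing optimality against local perturbations is an established technique, as in [7], and the deletion of supporting planes is also used in [5]. Our geometric lemmas adapt the cap coverings of [9] and [3]. The use of polar volumes to count caps is in the spirit of [1].

Section 2 fixes notation. Sections 3 and 4 state the results on consistency and on rates, and Appendix A contains the proofs.

## 2. Notation and Definitions

We write $|\cdot|$ for Euclidean norm or volume, $\mathbb B$ for the open unit ball, and $Pf=\int f\,dP$. The $L^p(P)$ norm is $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$. Also $\|f\|_\infty=\sup_\Omega|f|$ and $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$.

Positive constants $c,C$ may change from line to line. They may depend on the design law, the error law, the bound on $f_*$ and fixed parameters such as $p$ and $B$, but not on $n$. We write $Z_n\gtrsim_{\mathbb P}a_n$ if $a_n/Z_n=\mathcal O_{\mathbb P}(1)$, and $Z_n\asymp_{\mathbb P}a_n$ if also $Z_n=\mathcal O_{\mathbb P}(a_n)$. Exceptional events that involve all solutions are measured in outer probability. Put
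$$w(\epsilon)\triangleq P\{D<\epsilon\}.$$

### Projection Inequalities

The fitted vector is the projection of $(Y_1,\dots,Y_n)$ onto a closed convex cone [19]. Hence, for every solution and every convex $h$,

$$\sum_i(\hat g_n-h)(X_i)\,(Y_i-\hat g_n(X_i))\ge0,\qquad\|h-\hat g_n\|_n^2\le\varphi_n(h)-\varphi_n(\hat g_n).\tag{2.1}$$

The convex functions in $L^2(P)$ also form a closed convex cone. Thus $g_*$ exists, is unique, and satisfies the population versions of (2.1).

### Two Estimators

For each $i$, consider the affine functions that equal the fitted value at $X_i$ and exceed no fitted value at the other design points. Let $\ell_i$ be the one with the smallest supremum over $\Omega$, with ties broken by the smallest gradient norm. It exists because $X_i$ is an interior point. Define

$$g_n^\dagger\triangleq\max_i\ell_i,\qquad\check g_{n,B}\triangleq\max\Big(-B,\ \max_{i:\ \sup_\Omega\ell_i\le B}\ell_i\Big).$$

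Then $g_n^\dagger\in\hat{\mathcal G}_n$. The trimmed estimator $\check g_{n,B}$ belongs to the class $\mathcal G_{c,B}$ of convex functions with $|g|\le B$.

## 3. Main Theorems on Consistency

We use the following assumptions.

**A1.** The observations are iid, and $|f_*|\le A$ for a constant $A$.

**A2.** $P$ has a positive density $\tau$ on $\Omega$, and there is $\kappa\ge1$ such that
$$\tau((1-\mu)y+\mu z)\ge\tau(y)/\kappa\qquad\text{for }y,z\in\Omega,\ 0\le\mu\le1/2.$$

**A3.** $\varepsilon$ is independent of $X$, $\mathbb E\varepsilon=0$, and $\mathbb Ee^{t|\varepsilon|}<\infty$ for some $t>0$.

**A4.** $\mathbb P(\varepsilon>t)>0$ for every $t$.

Condition A2 holds for densities bounded above and away from zero, for nonnegative powers of positive concave functions, and for finite products of these. It thus includes Beta and Dirichlet designs with parameters at least one. We need A4 only for lower bounds.

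**Theorem 3.1.** *Assume A1–A3. There is a constant $B_*\ge\|g_*\|_\infty$ such that the following hold for every deterministic sequence $x_n\in\Omega$.*

*(i) If $nD(x_n)\to\infty$, then $\sup_{g\in\hat{\mathcal G}_n}|g(x_n)|\le B_*$ with probability tending to one. Otherwise this supremum is not $\mathcal O_{\mathbb P}(1)$.*

*(ii) If $f_*$ is convex and uniformly continuous, then $\sup_{g\in\hat{\mathcal G}_n}|g(x_n)-f_*(x_n)|\to0$ in probability if and only if $nD(x_n)\to\infty$.*

*(iii) For a sufficiently large constant $C$, the bound in (i) holds uniformly on $\{x:nD(x)\ge(\log n)^C\}$. Under the hypothesis of (ii), so does the convergence in (ii).*

The necessity statements are elementary, because a solution can be raised freely outside the design hull. The next theorem concerns the best possible choice of solution.

**Theorem 3.2.** *Assume A1–A4, and let $1<p<\infty$. Then*

$$\inf_{g\in\hat{\mathcal G}_n}\|g\|_\infty\asymp_{\mathbb P}v_n,\qquad\inf_{g\in\hat{\mathcal G}_n}\|g-g_*\|_p^p\gtrsim_{\mathbb P}\frac{v_n^p}{n}.\tag{3.1}$$

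*Under A1–A3 alone, $v_n\to\infty$, $r_n\to0$, and*

$$\|g_n^\dagger\|_\infty=\mathcal O_{\mathbb P}(v_n),\qquad\|g_n^\dagger-g_*\|_p^p=\mathcal O_{\mathbb P}\Big(r_n^{\min(1,p/2)}+\frac{v_n^p}n\Big).\tag{3.2}$$

*Consequently, under A1–A4, some choice $\hat g_n\in\hat{\mathcal G}_n$ satisfies $\|\hat g_n-g_*\|_p\to0$ in probability if and only if $v_n=o(n^{1/p})$.*

**Corollary 3.1.** *Assume A1, A3 and A4, and let $\tau$ be bounded above and away from zero.*

*(i) If $d=2$, then $g_n^\dagger$ is $L^2$-consistent on every $\Omega$.*

*(ii) If $d=3$, an $L^2$-consistent choice exists if and only if the generalized Gauss curvature of $\partial\Omega$ vanishes almost everywhere.*

*(iii) If $d\ge4$ and this curvature is positive on a set of positive surface measure, then $\inf_{g\in\hat{\mathcal G}_n}\|g-g_*\|\to\infty$ in probability.*

In three dimensions, for example, consistency is possible on a circular cylinder or cone and impossible on a ball.

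**Corollary 3.2.** *Assume A1, A3 and A4. Let $\Omega=\mathbb B$ and $\tau(x)\propto(1-|x|^2)^\beta$ with $\beta\ge0$. Then $v_n\asymp n^{(d-1)/(d+1+2\beta)}$, and an $L^2$-consistent choice exists if and only if $\beta>(d-3)/2$.*

**Corollary 3.3.** *Let $d\ge4$, $f_*=0$, and let $\varepsilon$ be standard normal and independent of $X$. There is a positive bounded density on $(0,1)^d$ for which $\inf_{g\in\hat{\mathcal G}_n}\|g-f_*\|\to\infty$ in probability along a subsequence.*

**Remark 3.1.** The model in Corollary 3.3 satisfies all the assumptions of Corollary 3.2 in [16]. The $L^2$ conclusion (3.7) of that corollary therefore needs an additional condition on the design, as well as a rule for choosing the solution. Step 9 of the proof of Theorem 3.1 there exchanges the limit in $n$ with the limit in a truncation level. Our example does not contradict its in-sample and interior conclusions.

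**Remark 3.2.** The order $v_n$ has a simple explanation. Among $v_n$ hull vertices, one lies above a facet of the remaining points at relative height about $1/v_n$. If its response is large, least squares interpolates it. Every convex extension then has size $v_n$ on a set of probability about $1/n$. The work lies in controlling the neighboring fitted values and in showing that nothing worse occurs on any domain.

## 4. Convergence Rates

**Theorem 4.1.** *Assume A1–A3, and fix $B\ge B_*$. Uniformly over $|f_*|\le A$,*

$$\|\hat g_n-g_*\|_n^2=\mathcal O_{\mathbb P}(r_n),\qquad\|\check g_{n,B}-g_*\|^2=\mathcal O_{\mathbb P}(r_n).$$

*Moreover, every least squares estimator $\hat g_{n,B}$ over $\mathcal G_{c,B}$ satisfies*
$$\|\hat g_{n,B}-\hat g_n\|_n^2=\mathcal O_{\mathbb P}(v_n/n).$$

**Theorem 4.2.** *Assume A2, and let $\varepsilon$ be standard normal and independent of $X$. Put*
$$\underline r_n=\sup_{1\le k\le n}w(k/n)\,k^{-4/(d+4)}.$$
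*Then, with the infimum over all estimators,*
$$\inf_{\tilde g}\ \sup_{f_*\in\mathcal G_{c,1}}\mathbb P\big(\|\tilde g-f_*\|^2\ge c\,\underline r_n\big)\ge c.$$
*Furthermore, $r_n\le C\underline r_n\log n$ for $d\le3$, and $r_n\le C\underline r_n(\log n)^2$ for $d=4$.*

**Corollary 4.1.** *Assume A1–A3.*

*(i) If $\Omega$ is a polytope and $\tau$ is bounded away from zero, then $v_n\asymp(\log n)^{d-1}$ and $\|g_n^\dagger-g_*\|^2=\mathcal O_{\mathbb P}(b_n)$.*

*(ii) If $v_n\asymp n^\theta$ with $\theta>\max\{d/(d+4),\,1-2/d\}$, then $r_n\asymp\underline r_n\asymp v_n/n$. If A4 also holds, then $\inf_{g\in\hat{\mathcal G}_n}\|g-g_*\|^2\asymp_{\mathbb P}v_n^2/n$.*

In case (ii) with Gaussian errors, trimming gives the exact minimax rate, and the best untrimmed solution is worse by the factor $v_n$.

**Remark 4.1 (Comparison with Existing Works on Polytopes).** Corollary 4.1(i) removes the constraint $|g|\le B$ from Corollary 4.2 of [16], for densities bounded away from zero and errors independent of the design. For the bounded estimator in the well-specified Gaussian model, Wang [21] shows that $b_n$ is the exact worst-case order when $d\ne4$, and improves $\log n$ to $\sqrt{\log n}$ when $d=4$. We do not recover that improvement. For $d\ge5$, $r_n$ can be polynomially larger than the minimax rate, in agreement with [14].

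**Remark 4.2 (Comparison with Existing Works on Curved Domains).** For the uniform design on a ball with $d\ge3$, Corollary 4.1(ii) gives $r_n\asymp n^{-2/(d+1)}$. This is the rate obtained in [13] for the bounded, well-specified estimator when $d\ge4$. Entropy bounds for general convex domains, based on approximation by simplices, are given in [10]. Theorems 4.1 and 4.2 instead give upper and lower bounds for each individual design.

## Appendix A: Proofs

We first prove the geometric lemmas and five propositions, and then deduce the results of Sections 3 and 4. Assumptions A1–A3 are in force.

We use John's theorem throughout: a convex body lies in the $d$-fold dilate of its largest inscribed ellipsoid, and in the $\sqrt d$-fold dilate if the body is symmetric. In particular, $|K|\,|K^\circ|\asymp1$ for a symmetric body $K$ with polar $K^\circ$.

We also use two entropy bounds; see [4] and [6, Section 8.4].

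- The convex subsets of a fixed ball can be covered by $\exp(C\eta^{-(d-1)/2})$ brackets of volume $\eta$.
- A uniformly bounded, uniformly Lipschitz class of convex functions on a convex subset of a fixed ball has a supremum-norm $\eta$-net of size $\exp(C\eta^{-d/2})$.

### A.1. Geometry of the design

For $x\in\Omega$, define the Macbeath body and two related objects:
$$M_x=(\Omega-x)\cap(x-\Omega),\qquad U_x=x+\tfrac15M_x,\qquad m(x)=\tau(x)|M_x|.$$
*Standard coordinates at $x$* are affine coordinates in which $x=0$ and $\mathbb B\subset U_x\subset\sqrt d\,\mathbb B$.

If $y\in x+tM_x$ with $0<t<1$, convexity gives $(1-t)M_x\subset M_y\subset(1+t)M_x$. Consequently,

$$U_x\cap U_y\ne\emptyset\quad\Longrightarrow\quad y\in x+\tfrac12M_x\ \text{ and }\ M_y\subset\tfrac32M_x.\tag{A.1}$$

If $\lambda$ is affine and nonnegative on $\Omega$, then

$$|\lambda(x+z)-\lambda(x)|\le\lambda(x)\qquad(z\in M_x).\tag{A.2}$$

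Let $\nu=\log_2\kappa$ and $y\in\Omega\cap(x+RM_x)$. Move from $y$ towards $x-(y-x)/R\in\Omega$, at most halving the distance at each step. One reaches $x$ in $\lceil\log_2(1+R)\rceil$ steps, so A2 gives

$$\tau(y)\le\kappa(1+R)^\nu\tau(x).\tag{A.3}$$

It follows that $\tau$ is bounded, that $\tau\asymp\tau(x)$ and $m\asymp m(x)$ on $x+\frac12M_x$, and that $P(U_x)\asymp m(x)$.

**Lemma A.1.** *$D(x)\asymp m(x)$ on $\Omega$.*

*Proof.* A halfspace containing $x$ contains at least half the volume of $U_x$, so $D\ge cm$.

For the converse take $x=0$, and let $\xi+E$, with $E=-E$, be the John ellipsoid of $\Omega^\circ$. Since $0\in\Omega^\circ\subset\xi+dE$, we have $\Omega^\circ\subset2dE$. If $y\in\Omega$ and $\xi\cdot y\ge0$, then $\max_{\zeta\in E}\zeta\cdot y\le1-\xi\cdot y\le1$. Thus $|\zeta\cdot y|\le2d$ for all $\zeta\in\Omega^\circ$, and $y\in3dM_0$. By (A.3), the set $\{y:\xi\cdot y\ge0\}$ has probability at most $Cm(0)$. It contains a halfspace through $0$. □

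A *cap* is a set $H=\{x\in\Omega:\lambda(x)<1\}$, together with a nonconstant affine $\lambda$ satisfying $\inf_\Omega\lambda=0$. Write $H^t=\{x\in\Omega:\lambda(x)<t\}$, and let $x_H$ be the center of the John ellipsoid of $H^{1/4}$. Then

$$x_H+M_{x_H}\subset H^{1/2},\qquad H^t\subset x_H+8dt\,M_{x_H}\quad(t\ge1).\tag{A.4}$$

The first inclusion follows from (A.2). For the second, $H^{1/4}\subset x_H+dM_{x_H}$ by John's theorem, and $H^t$ lies in the $4t$-fold dilate of $H^{1/4}$ about a zero of $\lambda$ in $\overline\Omega$. By (A.3) and (A.4),

$$P(H)\asymp m(x_H),\qquad P(H^t)\le Ct^{d+\nu}P(H)\quad(t\ge1).\tag{A.5}$$

**Lemma A.2.** *For $0<\epsilon<2$ there is a finite family of caps $H_a=\{\lambda_a<1\}$, $a\in\mathcal A(\epsilon)$, with probabilities in $(\epsilon/2,\epsilon]$, such that the following hold. Write $x_a=x_{H_a}$, $U_a=U_{x_a}$ and $W_a=H_a^{4d}$.*

*(a) The $U_a$ are disjoint, and $P(U_a)\asymp P(W_a)\asymp\epsilon$.*

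*(b) Every cap $H$ with $P(H)\in(\epsilon/2,\epsilon]$ satisfies $U_a\subset H^{1/2}$ and $H\subset W_a$ for some $a$.*

*(c) $\#\{a:x\in W_a\}\le C\epsilon/m(x)$ for every $x\in\Omega$.*

*(d) $w(\epsilon/2)\asymp w(\epsilon)\asymp\epsilon\,\#\mathcal A(\epsilon)$.*

*Proof.* Choose a maximal family of such caps with disjoint sets $U_{x_H}$. Then (a) follows from (A.5).

For (b), choose $a$ such that $U_a$ meets $U_{x_H}$. By (A.1) and (A.4), $U_a\subset x_H+M_{x_H}\subset H^{1/2}$ and $H\subset x_a+(12d+1)M_{x_a}$. Since $\lambda_a(x_a)<1/4$, (A.2) gives $\lambda_a<4d$ on $H$.

For (c), let
$$K_a=\{\zeta:|\zeta\cdot(y-y')|\le1/2\ \text{ for all }y,y'\in H_a^{8d}\}.$$
We claim that the sets $\nabla\lambda_a+K_a$ have bounded overlap. Suppose that $\xi$ belongs to one of them, and let $z\in\overline\Omega$ be a zero of $\lambda_a$. Scaling about $z$ gives
$$|\xi\cdot(y-z)-\lambda_a(y)|\le\tfrac12\max(1,\lambda_a(y))\qquad(y\in\Omega).$$
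Hence the set $\{y\in\Omega:\xi\cdot y<\inf_{y'\in\Omega}\xi\cdot y'+2\}$ lies between $H_a$ and $H_a^4$. This set depends only on $\xi$, has probability at most $C\epsilon$, and contains $U_a$. By (a), there are at most $C$ such indices $a$, which proves the claim.

If $x\in W_a$, then $x+M_x\subset H_a^{8d}$ by (A.2), and so $\nabla\lambda_a+K_a\subset(4d+1)M_x^\circ$. Also, by (A.3)–(A.5),
$$|K_a|\ge c/|M_{x_a}|\ge c\,\tau(x_a)/\epsilon\ge c\,\tau(x)/\epsilon.$$
Comparison with $|M_x^\circ|\le C/|M_x|$ proves (c).

For (d), the $W_a$ cover $\{D<\epsilon\}$ by (b), so $w(\epsilon)\le C\epsilon\,\#\mathcal A(\epsilon)$. Conversely, each $H_a$ contains a cap $H'$ of probability $\epsilon/2$. The set $U_{x_{H'}}$ lies in $W_a\cap\{D<\epsilon/2\}$ and has probability of order $\epsilon$, and $m\asymp\epsilon$ on it. These sets have bounded overlap by (c). Thus $w(\epsilon/2)\ge c\epsilon\,\#\mathcal A(\epsilon)$. □

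Write $\mathcal A_k=\mathcal A(k/n)$. Sums over $k$ will run over $k=1,2,4,\dots$ with $k<2n$. By (d),

$$\#\mathcal A_k\le Ck^C\,n\,w(1/n).\tag{A.6}$$

**Lemma A.3.** *$v_n\asymp n\,w(1/n)$, and $v_n\ge c\log n$.*

*Proof.* As in [8], $v_n=n\,\mathbb P(X_n\notin\operatorname{conv}(X_1,\dots,X_{n-1}))$. This is at least $n\,w(1/n)(1-1/n)^{n-1}$.

A point outside the hull lies in a cap containing none of $X_1,\dots,X_{n-1}$. So either its depth is below $1/n$, or it lies in some $W_a$, $a\in\mathcal A_k$, for which $U_a$ contains none of these points. Therefore
$$v_n\le n\,w(1/n)+C\sum_kk\,e^{-ck}\,\#\mathcal A_k\le Cn\,w(1/n).$$

For the last assertion let $J=\#\mathcal A_1$, and let $H(\xi)$ be the cap of probability $1/n$ in the unit direction $\xi$. The closed sets $\{\xi:U_a\subset H(\xi)\subset W_a\}$ cover the sphere, which is connected. If the sets with indices $a$ and $a'$ meet, then $x_{a'}\in W_a$.

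Fix an index $a_0$ whose set is nonempty. By (A.2) and (A.4), $\lambda_{a_0}\le C\lambda_{a_0}(x_a)$ on $W_a$. Following chains of at most $J$ indices gives $\lambda_{a_0}<C^J$ on every $H(\xi)$, and hence on $\Omega$. By (A.5), $1\le C^J/n$ for a larger $C$. Since $J\asymp v_n$, the assertion follows. □

In particular, $v_n/n\le Cr_n$. Also $r_n\to0$ by dominated convergence.

### A.2. A comparison principle

For $0\le q\le d+1$, let $\mathbb P_q$ and $\mathbb E_q$ denote probability and expectation given $X_1,\dots,X_q$. All constants below are uniform in the conditioning values. Put $\alpha=1/(d+1)$.

**Lemma A.4.** *Let $W\subset\Omega$ be open and convex, and let $N\ge\max(1,n|W|\sup_W\tau)$. With $\mathbb P_q$-probability at least $1-Ce^{-N^c}$, we have $|Y_i|\le N^{\alpha/4}$ whenever $X_i\in W$, and*
$$\Big|\sum_i1_F(X_i)-nP(F)\Big|+\Big|\sum_iY_i1_F(X_i)-nP(f_*1_F)\Big|\le CN^{1-\alpha}$$
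*for all convex $F\subset W$.*

*Proof.* The first claim follows from A3 and a union bound. It also shows that the $q$ conditioned observations contribute at most $CN^{\alpha/4}$.

After an affine change of variables, the convex subsets of $W$ can be covered by $\exp(CN^{\alpha(d-1)/2})$ brackets $F^-\subset F^+\subset W$ with $nP(F^+\setminus F^-)\le N^{1-\alpha}$. Apply Bernstein's inequality to the sums of $1_{F^-}$, $Y1_{F^-}$ and $(1+|Y|)1_{F^+\setminus F^-}$ over the remaining observations. Each deviates from its mean by more than $N^{1-\alpha}$ with probability at most $2\exp(-cN^{1-2\alpha})$. A union bound applies because $1-2\alpha=\alpha(d-1)$. □

**Lemma A.5.** *There is $A_1\ge1$ such that the event*
$$\mathcal E_n=\{g\ge1-A_1\text{ on }\Omega\text{ for all }g\in\hat{\mathcal G}_n\}$$
*satisfies $\mathbb P_q(\mathcal E_n)\to1$, uniformly in the conditioning values.*

*Proof.* Projection onto a cone does not increase the norm, so $\|\hat g_n\|_n^2\le n^{-1}\sum_iY_i^2$. With probability tending to one, each of finitely many fixed balls in $\Omega$ therefore contains a design point at which $|\hat g_n|\le C$.

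Choose $d+1$ balls such that every simplex with one vertex in each contains a fixed ball $x_0+2r\mathbb B$. Then every solution is at most $C$ on that ball, and at least $-C$ at some design point in $x_0+r\mathbb B$. Its subgradients at this point are bounded by a constant. A supporting plane gives the lower bound on $\Omega$. □

**Lemma A.6.** *Let $g\ge\phi$ be convex functions on $\Omega$, with $\phi$ bounded. Let $Q\subset\Omega$ be finite and nonempty, $s>0$, and $\sup\phi+s\le L\le\infty$. Let $h$ be the supremum of $\phi$ and of all affine $\ell\le g$ such that $\ell\le\phi+s$ on $Q$. Then $\psi=g\wedge L-h\wedge L$ satisfies*
$$P\big[\psi\,(g\wedge L-\phi)\big]\ge\frac{s}{2^{d+2}\kappa\,\#Q}\,P\psi.$$

*Proof.* The function $h$ is convex, $\phi\le h\le g$, and $h\le\phi+s$ on $Q$. Suppose that $\psi(y)>0$. Then $h(y)<L$, and a supporting plane $\ell$ of $g$ at $y$ has $\ell(z)>\phi(z)+s$ for some $z\in Q$. At $y'=(y+z)/2$,
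$$g(y')\wedge L\ge\frac{g(y)\wedge L+\phi(z)+s}2,\qquad h(y')\le\frac{h(y)+\phi(z)+s}2,\qquad\phi(y')\le\frac{\phi(y)+\phi(z)}2.$$
Thus $\psi(y')\ge\psi(y)/2$ and $g(y')\wedge L-\phi(y')\ge s/2$. By A2, the nonnegative function $\Psi=\psi\,(g\wedge L-\phi)\,\tau$ satisfies
$$\frac s{4\kappa}\,\psi(y)\tau(y)\le\sum_{z\in Q}\Psi\Big(\frac{y+z}2\Big)\qquad(y\in\Omega).$$
Integrate over $y$. □

As a first application, $g_*$ is bounded. We have $g_*\ge-A$, since $\max(g_*,-A)$ is convex and no farther from $f_*$. Suppose $g_*(z)>s-A$ with $s>0$, and apply Lemma A.6 with $\phi=-A$, $Q=\{z\}$ and $L=\infty$. Then $P\psi>0$ by continuity, while the projection inequality gives $P[\psi(g_*+A)]\le2A\,P\psi$. Hence

$$0\le g_*+A\le2^{d+3}\kappa A.\tag{A.7}$$

**Proposition A.1.** *Put $K_0=2^{2d+3}\kappa$. Let $\phi$ be bounded and convex, and suppose that $f_*\le\phi+\eta$ with $\eta>0$. For every $x\in\Omega$,*
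$$\mathbb P_q\big(\text{some }g\in\hat{\mathcal G}_n\text{ has }g\ge\phi\text{ on }\Omega\text{ and }g(x)>\phi(x)+(K_0+1)\eta\big)\le Ce^{-(nm(x))^c}.$$
*Here $C$, but not the exponent $c$, may also depend on $\eta$ and $\|\phi\|_\infty$.*

*Proof.* Let $k$ be large, $k\le nm(x)<2k$, and $K_0\eta\le t\le(K_0+1)\eta$. Use standard coordinates at $x$, and put
$$\delta=k^{-\gamma},\qquad R=\delta^{-2d},\qquad W=\Omega\cap R\mathbb B,$$
where $\gamma>0$ is a small constant depending on $d$ and $\nu$. The function $\phi$ is $C$-Lipschitz on $\mathbb B$, because it is bounded and convex on $5\mathbb B$. We show that a large value at $x$ forces a nearly equally large value at one of polynomially many deeper points.

*Step 1: We choose the deeper points.* Let $\mathcal N$ consist of the points of $R^{-d}\mathbb Z^d\cap W$ at which $m\ge2m(x)$. Then $\#\mathcal N\le k^C$. We claim that, for a large constant $V$, every convex $F\subset W$ that meets $\mathbb B$ and has volume at least $V$ contains a point of $\mathcal N$.

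Let $x'+E$ be the open John ellipsoid of $F$. Since $E\subset M_{x'}$ and $F$ meets $\mathbb B$, (A.3) gives $\tau(x')\ge c\tau(x)$. Hence $m\ge cVm(x)\ge2m(x)$ on $x'+\frac12E$. This set contains a ball of radius $cVR^{1-d}$, and therefore a lattice point.

*Step 2: We construct a local perturbation.* Suppose that a solution $g\ge\phi$ satisfies

$$g\le\phi+t\ \text{ on }\mathcal N,\qquad g(0)>\phi(0)+t+4\delta.\tag{A.8}$$

Define $h$ as in Lemma A.6, with $Q=\{-\delta^2,\delta^2\}^d$ and $s=t+2\delta$. We claim that $h=g$ outside $W$.

Otherwise there are $y$ with $|y|\ge R$, a supporting plane $\ell$ of $g$ at $y$, and $z\in Q$ with $\ell(z)>\phi(z)+s$. The function $\ell-\phi$ is concave and is nonnegative at $y$. Thus $F=W\cap\{\ell-\phi>t\}$ is convex and contains the point of $[z,y]$ at distance $\delta R/(2s)$ from $z$. It also contains a half of $z+\delta^2\mathbb B$ on which $\ell\ge\ell(z)$. Its volume is therefore at least $c\delta^{2d-1}R=c/\delta>V$. By Step 1, $F$ meets $\mathcal N$. Since $g\ge\ell$, this contradicts (A.8).

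*Step 3: We show that (A.8) is unlikely.* By (A.3), Lemma A.4 applies to $W$ with $N=CR^{d+\nu}k$. Work on its event, and put $L=N^{\alpha/4}$ and $\psi=g\wedge L-h\wedge L$. Since $Y_i\le L$ for $X_i\in W$, (2.1) gives
$$0\le\sum_i(g-h)(X_i)\,(Y_i-g(X_i))\le\sum_i\psi(X_i)\,(Y_i-g(X_i)\wedge L).$$

A convex function $f\ge-L$ satisfies $f\wedge L=L-\int_{-L}^L1\{f\le u\}\,du$. Hence $\psi$ and $\psi\,(g\wedge L)$ are signed mixtures of indicators of convex subsets of $W$, with total weight at most $CL^2$. Lemmas A.4 and A.6, with $s\ge K_0\eta$ and $\#Q=2^d$, yield
$$0\le nP[\psi(f_*-g\wedge L)]+CN^{1-\alpha/2}\le-\eta\,nP\psi+CN^{1-\alpha/2}.$$

On the cube $\operatorname{conv}Q$ we have $h\le\phi(0)+t+3\delta$, and $g\ge g(0)$ on at least half of this cube. Thus $nP\psi\ge ck\delta^{2d+1}$, and
$$k\delta^{2d+1}\le C\big(k\delta^{-2d(d+\nu)}\big)^{1-\alpha/2}.$$
This is false if $\gamma$ is small and $k$ is large. So the probability that some solution $g\ge\phi$ satisfies (A.8) is at most $Ce^{-k^c}$.

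*Step 4: We iterate over depths.* Let $\pi(k,t)$ be the supremum, over $x$ with $nm(x)\ge k$, of the $\mathbb P_q$-probability that some solution $g\ge\phi$ has $g(x)>\phi(x)+t$. Set $\pi(k,t)=0$ if there is no such $x$, as happens for $k>Cn$. Steps 1–3 show that
$$\pi(k,t+4k^{-\gamma})\le Ce^{-k^c}+k^C\pi(2k,t).$$
Iterate with $k_j=2^jk$ and $t_j=K_0\eta+4\sum_{i\ge j}k_i^{-\gamma}$. For large $k$ we have $t_0\le(K_0+1)\eta$. Since $j\le\log_2k_j$,
$$\pi(k,t_0)\le C\sum_{j\ge0}k_j^{Cj}e^{-k_j^c}\le Ce^{-k^{c/2}}.$$
Bounded values of $k$ are covered by enlarging $C$. □

### A.3. The steep affine pieces

Apply Proposition A.1 with $\phi=-A_1$ and $\eta=A+A_1$. We obtain a constant $B_0$ such that

$$\mathbb P_q\Big(\mathcal E_n,\ \sup_{g\in\hat{\mathcal G}_n}g(x)+A_1>B_0\Big)\le Ce^{-(nm(x))^c}.\tag{A.9}$$

Let $B_*=\max(2B_0,A_1,2^{d+3}\kappa A)$, and fix $B\ge B_*$. Put
$$u=g_n^\dagger+A_1,\qquad u_i=u(X_i),\qquad T_i=\sup_\Omega\ell_i+A_1,$$
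$$S_i=\{x\in\Omega:\ell_i(x)+A_1>0\},\qquad k_i=\max(1,nP(S_i)).$$
On $\mathcal E_n$ we have $u\ge1$, so $X_i\in S_i$. Call $i$ *steep* if $\sup_\Omega\ell_i>B$. In that case $S_i$ is the cap defined by $\lambda=1-(\ell_i+A_1)/T_i$, and $u>B_0$ on $S_i^{1/2}$. If $\ell_i$ is constant, this conclusion holds for any representation of $S_i=\Omega$ as a cap.

For $a\in\mathcal A_k$, let $I_a$ indicate that $\mathcal E_n$ holds and that either $k=1$ or $u(x_a)>B_0$. Apply Lemma A.2(b) to $S_i$, first enlarging it to probability $1/n$ if it is smaller. On $\mathcal E_n$ we obtain:

$$\text{each steep }i\text{ has }S_i\subset W_a\text{ for some }a\in\mathcal A_k\text{ with }k\ge k_i\text{ and }I_a=1.\tag{A.10}$$

Let $\Xi_a=\sum_i(1+Y_i^2)1\{X_i\in W_a\}$. For $a\in\mathcal A_k$, (A.9) and $nP(W_a)\le Ck$ give

$$\mathbb E_qI_a\le Ce^{-k^c},\qquad\mathbb E_q\Xi_a^4\le Ck^4.\tag{A.11}$$

By (A.6), Lemma A.3 and the Cauchy–Schwarz inequality,

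$$\mathbb E\sum_k\sum_{a\in\mathcal A_k}k^2I_a\Xi_a\le Cv_n.\tag{A.12}$$

**Proposition A.2.** *Let $\Delta_n=\varphi_n(\check g_{n,B})-\varphi_n(g_n^\dagger)$. Then*

*(a) $\mathbb E[1_{\mathcal E_n}\Delta_n]\le Cv_n/n$;*

*(b) $\mathbb E\big[1_{\mathcal E_n}\sum_i(\hat g_n(X_i)-B)_+^2\big]\le Cv_n$;*

*(c) for $1\le q\le d+1$, $\mathbb E_q[1_{\mathcal E_n}u_1^4]\le C\{1+1/(nm(X_1))\}^2$.*

*Proof.* Work on $\mathcal E_n$. The functions $\check g_{n,B}$ and $g_n^\dagger$ agree outside the steep caps, and $|\check g_{n,B}|\le B$. Hence $n\Delta_n\le C\sum_{k,a}I_a\Xi_a$, and (A.12) gives (a).

For a set $\mathcal J$ of steep indices, put $h=\max(0,\max_{i\notin\mathcal J}(\ell_i+A_1))$. Then $0\le h\le u$, and (2.1) gives
$$\sum_i(u-h)^2(X_i)\le\sum_i(u-h)(X_i)\,u_i\le\sum_i(u-h)(X_i)\,(Y_i+A_1).$$
Since $u-h$ vanishes outside $\bigcup_{j\in\mathcal J}S_j$, the Cauchy–Schwarz inequality yields
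$$\sum_i(u-h)^2(X_i)\le\sum_i(Y_i+A_1)^2\,1\Big\{X_i\in\bigcup_{j\in\mathcal J}S_j\Big\}.$$
If $\mathcal J$ contains all steep indices, then $h\le B+A_1$, and (b) follows from (A.10) and (A.12).

Now let $\mathcal J$ contain the steep $j$ with $X_1\in S_j$. We still have $h(X_1)\le B+A_1$, so
$$(u_1-B-A_1)_+^2\le C\sum_k\ \sum_{a\in\mathcal A_k:\,X_1\in W_a}I_a\Xi_a.$$
By Lemma A.2(c), the inner sum has at most $Ck/(nm(X_1))$ terms. Minkowski's inequality and (A.11) prove (c). □

On a general domain, a shallow point may lie in many caps, and the bound in (c) is then large. The next lemma compensates for this: a shallow point is correspondingly unlikely to lie near a random simplex.

**Lemma A.7.** *Let $a\in\mathcal A_k$, $x\in W_a$ and $1\le r\le d$. Let $Z_1,\dots,Z_r$ be iid from $P(\cdot\mid W_a)$, and put*
$$\rho=\min\{\mu\in[0,1]:x\in(1-\mu)\operatorname{conv}(Z_1,\dots,Z_r)+\mu\overline W_a\}.$$
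*For $0<s\le1/2$,*
$$\mathbb P(\rho\le s)\le Cs\,(nm(x)/k)^{1/2}.$$

*Proof.* Adding points can only decrease $\rho$, so take $r=d$. Choose affine coordinates in which $W_a$ has unit volume and bounded diameter. By (A.3)–(A.5), the $Z_j$ have a density bounded by $C$. By Lemma A.1 there is a cap $H\ni x$ with $P(H)\le Cm(x)$.

Suppose that $x=(1-\mu)y+\mu z$ as in the definition of $\rho$, with $\mu\le s$. Then $y\in H^2$, so some $Z_j$ lies in $H^2$. At the cost of a factor $d$, assume that it is $Z_1$. Also $|x-y|\le Cs$, and so
$$|x-Z_1|\prod_{j=2}^d\delta_j=|\det(x-Z_1,Z_2-Z_1,\dots,Z_d-Z_1)|\le Cs,$$
where $\delta_j$ is the distance from $Z_j$ to the affine span of $x,Z_1,\dots,Z_{j-1}$.

Given the preceding points, $\mathbb P(\delta_d\le t)\le Ct$. For $j<d$ the span has codimension at least two, so the conditional mean of $1/\delta_j$ is bounded. Therefore
$$\mathbb P(\rho\le s)\le Cs\,\mathbb E\frac{1\{Z_1\in H^2\}}{|x-Z_1|}\le Cs\,\mathbb P(Z_1\in H^2)^{(d-1)/d}.$$
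The last step follows by splitting at $|x-Z_1|=\mathbb P(Z_1\in H^2)^{1/d}$. Finally, $\mathbb P(Z_1\in H^2)\le Cnm(x)/k$ and $(d-1)/d\ge1/2$. □

**Proposition A.3.** *For $1<p<\infty$,*
$$\|g_n^\dagger\|_\infty=\mathcal O_{\mathbb P}(v_n),\qquad\|g_n^\dagger-\check g_{n,B}\|_p^p=\mathcal O_{\mathbb P}(v_n^p/n).$$

*Proof.* Let $J(t)=1_{\mathcal E_n}\sum_{i\text{ steep}}k_i1\{T_i>t\}$. Steps 1–3 prove that

$$\mathbb EJ(t)\le Cv_n/t\qquad(t>0).\tag{A.13}$$

*Step 1: We treat the indices with $T_i<2u_i$.* Each contributes at most $2k_iu_i/t\le(k_i^2+u_i^2)/t$. By (A.10), (A.12) and Proposition A.2(b), their total has mean at most $Cv_n/t$.

*Step 2: We show that every other index gives a nearly flat simplex.* Suppose that $T_i\ge2u_i$. The gradient of $\ell_i$ minimizes $\max_{z\in\overline\Omega}\xi\cdot(z-X_i)$ subject to the linear constraints $\xi\cdot(X_j-X_i)\le u_j-u_i$. The Kuhn–Tucker conditions give a maximizer $z\in\overline\Omega$ of $\ell_i$ and multipliers $\beta_j\ge0$ such that
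$$z-X_i+\sum_{j\ne i}\beta_j(X_j-X_i)=0.$$
Only indices with $\ell_i(X_j)+A_1=u_j$ occur, and these satisfy $X_j\in S_i$. Since $z\ne X_i$, at least one multiplier is nonzero. By Carathéodory's theorem, we may assume that at most $d$ are nonzero.

Thus $X_i=(1-\mu)y+\mu z$, where $0<\mu<1$, $z\in\overline S_i$, and $y$ is a convex combination of $r\le d$ other design points in $S_i$. Evaluating $\ell_i+A_1$ gives $u_i\ge\mu T_i$. If $T_i>t$, then $\mu\le\min(1/2,u_i/t)$.

*Step 3: We count these simplices.* Let $\rho$ be as in Lemma A.7, with $x=X_1$ and $Z_j=X_{j+1}$. By (A.10) and exchangeability, the indices of Step 2 contribute to $\mathbb EJ(t)$ at most

$$\sum_k\sum_{a\in\mathcal A_k}k\sum_{r=1}^dn^{r+1}\,\mathbb P\big(X_1,\dots,X_{r+1}\in W_a,\ \rho\le\tfrac12,\ I_a=1,\ u_1\ge t\rho\big).\tag{A.14}$$

Put $\Theta=(k/(nm(X_1)))^{1/2}$. When $X_1\in W_a$, Lemma A.2(c) gives $\Theta\ge c$, so Proposition A.2(c) gives $\mathbb E_{r+1}[1_{\mathcal E_n}u_1^4]\le C\Theta^4$. By (A.11) and the Cauchy–Schwarz and Markov inequalities,
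$$\mathbb P_{r+1}(I_a=1,\ u_1\ge t\rho)\le Ce^{-k^c/2}\min\Big(1,\frac{\Theta^2}{t^2\rho^2}\Big).$$
Given $X_1$ and the event that all $r+1$ points lie in $W_a$, Lemma A.7 shows that the conditional mean of $1\{\rho\le1/2\}\min(1,\Theta^2/(t\rho)^2)$ is at most
$$\int_0^1\frac C\Theta\cdot\frac{\Theta}{t\sqrt s}\,ds\le\frac Ct.$$
The dependence on the depth of $X_1$ has cancelled. Since $nP(W_a)\le Ck$, (A.14) is at most
$$\frac Ct\sum_k\#\mathcal A_k\,k^{d+2}e^{-k^c/2}\le\frac{Cv_n}t.$$

*Step 4: We integrate the tail bound.* By (A.13), $\mathbb P(J(Kv_n)>0)\le C/K$. With Lemma A.5, this proves the first assertion.

On $\mathcal E_n$, a point at which $g_n^\dagger\ne\check g_{n,B}$ lies in $S_i$ for a steep $i$ attaining the maximum there. At that point $0\le g_n^\dagger-\check g_{n,B}\le2T_i$. Hence $nP\{g_n^\dagger-\check g_{n,B}>2t\}\le J(t)$. If also $J(Kv_n)=0$, then
$$\|g_n^\dagger-\check g_{n,B}\|_p^p\le\frac Cn\int_0^{Kv_n}t^{p-1}J(t)\,dt.$$
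The right side has mean at most $CK^{p-1}v_n^p/n$. □

### A.4. The trimmed estimator

**Proposition A.4.** *$\|\check g_{n,B}-g_*\|^2+\|\hat g_n-g_*\|_n^2=\mathcal O_{\mathbb P}(r_n)$.*

*Proof.* Let $\Lambda_g$ denote either $(Y-g_*(X))^2-(Y-g(X))^2$ or $(g-g_*)^2(X)$. Write $\mathbb D_n\Lambda$ for the sample mean of $\Lambda$ minus its expectation. We claim that

$$\mathbb E\sup_{g\in\mathcal G_{c,B}}\Big\{\mathbb D_n\Lambda_g-\tfrac12\|g-g_*\|^2\Big\}\le Cr_n.\tag{A.15}$$

*Step 1: We partition the domain.* Choose a maximal set of points $x_j$ with $nm(x_j)\ge1$ and disjoint $U_{x_j}$. By (A.1), we can partition $\Omega$ into $Q_0\subset\{nm<1\}$ and cells $Q_j\subset x_j+\frac12M_{x_j}$. The expression in (A.15) is a sum over the cells, and we maximize each term separately. The cell $Q_0$ contributes at most $CP(Q_0)\le Cr_n$.

*Step 2: We bound the contribution of one cell.* Fix $Q=Q_j$ and $k=nm(x_j)$, and put
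$$S(g)=n\,\mathbb D_n(\Lambda_g1_Q),\qquad\sigma(g)^2=\frac nk\,P[(g-g_*)^21_Q]\le C.$$
In standard coordinates at $x_j$, the functions in $\mathcal G_{c,B}$ are uniformly Lipschitz on $x_j+\frac12M_{x_j}$. Their supremum-norm entropy on $Q$ is therefore at most $C\eta^{-d/2}$. By Bernstein's inequality, each of
$$|S(g)|\le C\big(\sigma(g)\sqrt{kt}+t\big),\qquad|S(g)-S(g')|\le C\sup_Q|g-g'|\,\big(\sqrt{kt}+t\big)$$
holds with probability at least $1-2e^{-t}$.

Let $Z_\sigma=\sup_{\sigma(g)\le\sigma}|S(g)|$, where $\sigma_0\triangleq k^{-2/(d+4)}\le\sigma\le C$. Chain through nets of $\{g:\sigma(g)\le\sigma\}$ with meshes $\eta=2^{-l}\sigma\ge k^{-2/d}$, $l\ge0$. Under these restrictions, the square-root terms in both Bernstein bounds dominate at $t=C\eta^{-d/2}$. The remainder beyond the finest net has $L^2$ norm at most $Ck^{1-2/d}$, which is the order of the last term in the sum below. Thus
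$$(\mathbb EZ_\sigma^2)^{1/2}\le C\sqrt k\sum_\eta\eta^{1-d/4}.$$

For $d\ge4$, take $\sigma=C$. The bound is then $Ck\,b_{2+k}$.

For $d<4$, it gives $\mathbb EZ_\sigma^2\le Ck\sigma^{2-d/2}$. Put $\sigma_l=2^l\sigma_0$, stopping once $\sigma_l\ge\sup_g\sigma(g)$. Since $(z-y)_+\le z^2/y$ for $y>0$,
$$\mathbb E\sup_g\{S(g)-k\sigma(g)^2/2\}\le\mathbb EZ_{\sigma_0}+\sum_{l\ge1}\frac{8\,\mathbb EZ_{\sigma_l}^2}{k\sigma_l^2}\le Ck^{d/(d+4)}.$$

In both cases the cell contributes at most $Cm(x_j)\,b_{2+nm(x_j)}\le C\int_{U_{x_j}}b_{2+nD}\,dP$ to (A.15). Summing over $j$ proves the claim.

*Step 3: We apply the claim.* For the first choice of $\Lambda_g$, the population projection inequality gives $\mathbb E\Lambda_g\le-\|g-g_*\|^2$ for every fixed $g\in\mathcal G_{c,B}$; this is (4.1) of [16]. At $g=\check g_{n,B}$ the sample mean is at least $-\Delta_n$. Therefore
$$\tfrac12\|\check g_{n,B}-g_*\|^2\le\Delta_n+\mathcal O_{\mathbb P}(r_n)=\mathcal O_{\mathbb P}(r_n).$$
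The second choice of $\Lambda_g$ transfers this bound to $\|\check g_{n,B}-g_*\|_n^2$. Finally, $\|\hat g_n-\check g_{n,B}\|_n^2\le\Delta_n$ by (2.1). □

### A.5. Every solution is large somewhere

**Proposition A.5.** *Assume also A4. For every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$, with probability at least $1-\eta$,*
$$P\{g\ge c_\eta v_n\}\ge c_\eta/n\qquad\text{for every }g\in\hat{\mathcal G}_n.$$

*Proof.* We will choose $\theta\in(0,1)$ small, then $L\ge2B_*$ large, and then $K$ large. Put $\omega=K/v_n$, which tends to zero, and $\pi_L=\mathbb P(\varepsilon\ge3L+A)>0$. The family $\mathcal A=\mathcal A(\theta/n)$ has at least $c_\theta v_n$ members by Lemmas A.2(d) and A.3.

*Step 1: We define flat configurations.* For $a\in\mathcal A$, use standard coordinates at $x_a$, rotated so that $H_a=\Omega\cap\{y_d>-s_a\}$. Then $s_a\ge1$, and $H_a\subset R_0\mathbb B$ for a constant $R_0$. Let $e_1,\dots,e_d$ be the vertices of a regular simplex in $\{y_d=0\}$ with center $0$ and $|e_j|=1/2$. Fix a small $\gamma>0$ depending only on $d$.

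A *configuration at $a$* is an ordered set of $d+1$ distinct observations, with design points $Z_0,\dots,Z_d$, such that:

- each *base point* $Z_j$, $j\ge1$, lies in $e_j+\gamma\mathbb B$;
- the *apex* $Z_0$ lies at vertical height $\zeta\in(0,\omega)$ above a point of $\Sigma=\operatorname{conv}(Z_1,\dots,Z_d)$ whose barycentric coordinates are all at least $1/(2d)$;
- the error at the apex is at least $3L+A$, so that its response $Y_0$ is at least $3L$.

Call a configuration *good* if the following hold.

1. No other design point lies in $H_a$.
2. The sample without the apex satisfies $\mathcal E_{n-1}$.
3. The fitted values of that reduced sample are at most $L$ at the base points.

*Step 2: We show that a good configuration gives the conclusion.* Let $\operatorname{ht}(y)$ be the signed vertical height above the plane of $\Sigma$. Let $\beta_j(y)$ be the barycentric coordinates of the vertical projection onto that plane. If $\gamma$ is small, every segment from a point of $\mathbb B$ to a point of $\Omega\setminus H_a$ passes through a point of $R_0\overline{\mathbb B}$ at which $\operatorname{ht}\le-1/2$.

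For large $n$, this has two consequences. First, each of the affine functions
$$\chi_0=\operatorname{ht}-\zeta,\qquad\chi_j=\operatorname{ht}+\gamma(\beta_j-1)\quad(1\le j\le d)$$
vanishes at the corresponding $Z_j$ and is negative at every other design point. Second, for each $X_i\notin H_a$, the segment $[Z_0,X_i]$ meets the plane of $\Sigma$ at a point $(1-\mu)Z_0+\mu X_i$ with $\mu\le2\omega$. This point is within $C\omega$ of $Z_0$, so it lies in $\Sigma$.

Let $g'$ be a solution for the reduced sample, with supporting planes $\ell_i'$ at its design points. We have $g'\le L$ on $\Sigma$ and $g'\ge-L$ everywhere. For $X_i\notin H_a$, the second consequence gives
$$\ell_i'(Z_0)\le\frac{L+\mu L}{1-\mu}\le3L.$$
At each base point, add a large multiple of $\chi_j$ to the supporting plane, so that the same bound holds there. Take the maximum of all these planes and of $Y_0+t\chi_0$, with $t$ large. The result is convex, agrees with $g'$ on the reduced design, and equals $Y_0$ at $Z_0$. It therefore solves (1.1).

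The fitted values are unique, so every solution $g$ has $g(Z_0)\ge3L$ and $g\le L$ on $\Sigma$. Any subgradient $\xi$ of $g$ at $Z_0$ then has $|\xi|\ge2L/\omega$. Hence $g\ge L/(4\omega)=Lv_n/(4K)$ on
$$\{y\in Z_0+\tfrac14\mathbb B:\ \xi\cdot(y-Z_0)\ge|\xi|/8\}.$$
This subset of $\mathbb B$ has probability at least $c\theta/n$.

*Step 3: We show that configurations are numerous.* Let $N_a$ count the configurations at $a$, and put $N=\sum_aN_a$. In standard coordinates, $nP$ has density of order $\theta$ on $\mathbb B$. Thus
$$\Gamma\triangleq\mathbb EN\asymp\#\mathcal A\,\theta^{d+1}\omega\,\pi_L,\qquad\Gamma\ge c_\theta K\pi_L.$$
Configurations at different $a$ use disjoint observations, because the $U_a$ are disjoint. Hence $\mathbb EN_aN_{a'}\le\mathbb EN_a\,\mathbb EN_{a'}$ for $a\ne a'$. Given one configuration at $a$, the number of other design points in $U_a$ has bounded moments, so $\mathbb EN_a^2\le C\,\mathbb EN_a$. Therefore $\operatorname{Var}N\le C\Gamma$ and $\mathbb P(N\le\Gamma/2)\le C/\Gamma$.

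*Step 4: We show that few configurations are bad.* The expected number violating condition 1 is at most $\theta\Gamma$. The expected number violating condition 2 is $o(\Gamma)$, by Lemma A.5 with $q=d$.

Consider those that violate only condition 3. Given the reduced sample, integrating out the apex and summing over its label gives a factor at most $C\theta\omega\pi_L$. By condition 1, each $a$ has at most one eligible base, and different $a$ have disjoint bases. The number of eligible bases is thus at most the number of reduced fitted values above $L$. By Proposition A.2(b) with $B=B_*$, and since $v_{n-1}\asymp v_n$, the expected number of these configurations is at most
$$C\theta\omega\pi_L\,v_n/L^2\le C_\theta\Gamma/L^2.$$

By Markov's inequality, the probability that no good configuration exists is at most
$$\frac{C_\theta}{K\pi_L}+2\theta+\frac{C_\theta}{L^2}+o(1).$$
Choose $\theta$, $L$ and $K$, in this order, to make it less than $\eta$. □

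### A.6. Proofs of the theorems and corollaries

*Proof of Theorem 3.1.* The bound on $g_*$ is (A.7). If $nD(x_n)\to\infty$, then (i) follows from Lemmas A.1 and A.5 and (A.9). Otherwise, along a subsequence, $x_n$ lies outside the design hull with probability bounded away from zero. Adding a positive multiple of the distance to the hull then gives solutions with arbitrarily large values at $x_n$. This proves necessity in both (i) and (ii).

For sufficiency in (ii), Proposition A.4 gives $\|\hat g_n-f_*\|_n\to0$ in probability. Every fixed ball in $\Omega$ therefore contains a design point at which the error is $o_{\mathbb P}(1)$. By the simplex argument of Lemma A.5, the solutions are locally bounded, and hence locally equi-Lipschitz, with probability tending to one. So they converge to $f_*$ uniformly on compact subsets, uniformly over $\hat{\mathcal G}_n$.

Fix $x_0\in\Omega$ and a small $\mu>0$. For every solution,
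$$g(x)\ge\frac{g((1-\mu)x+\mu x_0)-\mu g(x_0)}{1-\mu},$$
and the arguments on the right stay in a compact subset of $\Omega$. By uniform continuity of $f_*$, for each $\eta>0$ all solutions satisfy $g\ge f_*-\eta$ on $\Omega$ with probability tending to one. Proposition A.1 with $\phi=f_*-\eta$ now gives $g(x_n)\le f_*(x_n)+K_0\eta$ for all solutions, with probability tending to one. This proves (ii).

For (iii), suppose $nD(x)\ge1$. Then $|M_x|\ge c/n$, so $M_x$ contains a ball of radius $c/n$. The cube of the lattice $n^{-2}\mathbb Z^d$ containing $x$ therefore has vertices of depth at least $cD(x)$. Apply the preceding bounds at the $O(n^{2d})$ relevant vertices, and use a union bound, convexity and, in case (ii), uniform continuity. □

*Proof of Theorem 3.2.* Propositions A.3 and A.4 give (3.2), because $\check g_{n,B}$ and $g_*$ are bounded. The lower bounds in (3.1) follow from Proposition A.5, (A.7) and $v_n\to\infty$. If $v_n^p/n\to0$, then $g_n^\dagger$ is consistent. Otherwise (3.1) rules out consistency along a subsequence. □

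*Proof of Corollary 3.1.* Here $D$ is comparable to the depth for Lebesgue measure. By Lemma A.2(d), $w(\epsilon)$ is comparable to the volume $w_0(\epsilon)$ of the union of all caps of volume $\epsilon$. Schütt and Werner [18] proved that, for every convex body,
$$\lim_{\epsilon\to0}\epsilon^{-2/(d+1)}w_0(\epsilon)=c_d\int_{\partial\Omega}\mathsf K^{1/(d+1)}<\infty,$$
where $\mathsf K$ is the generalized Gauss curvature and $c_d>0$. By Lemma A.3, $v_n=o(n^{(d-1)/(d+1)})$ if $\mathsf K=0$ almost everywhere, and $v_n\asymp n^{(d-1)/(d+1)}$ otherwise. Apply Theorem 3.2 with $p=2$. □

*Proof of Corollary 3.2.* We have $|M_x|\asymp(1-|x|)^{(d+1)/2}$. Thus $D(x)\asymp(1-|x|)^{\beta+(d+1)/2}$ and $w(\epsilon)\asymp\epsilon^{(2\beta+2)/(d+1+2\beta)}$. Apply Lemma A.3 and Theorem 3.2. □

*Proof of Corollary 3.3.* The domains $\Omega_j=\{x:\sum_l(2x_l-1)^{2j}<1\}$ increase to the open cube, and their boundaries have positive curvature almost everywhere. We construct $\tau\propto\sum_jc_j1_{\Omega_j}$, starting with $c_1=1$.

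Given $c_1,\dots,c_j$, let $P^{(j)}$ have density proportional to the $j$th partial sum. By Corollary 3.1(iii), there is $n_j\ge j$ such that, for a sample of size $n_j$ from $P^{(j)}$, every solution has $P^{(j)}g^2\ge j$ with probability at least $1-1/j$. Take the $n_j$ increasing, and set $c_{j+1}=\min(c_j/2,1/(jn_j))$.

The resulting density is positive and bounded, and $P\ge cP^{(j)}$ for all $j$. Samples of size $n_j$ from $P$ and $P^{(j)}$ can be coupled to agree with probability $1-O(1/j)$. When they agree, every solution on the cube restricts to a solution on $\Omega_j$. The conclusion follows. □

*Proof of Theorem 4.1.* The first two bounds are Proposition A.4, whose constants depend on $f_*$ only through $A$. By (2.1),
$$\|\hat g_{n,B}-\hat g_n\|_n^2\le\varphi_n(\hat g_{n,B})-\varphi_n(\hat g_n)\le\Delta_n.$$
Apply Proposition A.2(a). □

*Proof of Theorem 4.2.* Fix $1\le k\le n$ and consider $\mathcal A(k/n)$. If $U_{a'}$ meets $H_a$, then $U_{a'}\subset H_a^{3/2}$ by (A.2). For each $a$, at most $C$ indices $a'$ have this property. We can therefore select a subfamily, containing a fixed fraction of the indices, in which $U_{a'}\cap H_a=\emptyset$ whenever $a'\ne a$.

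Put $s=k^{-1/(d+4)}$, and choose disjoint balls $y_j+s\mathbb B\subset\mathbb B$ whose number is of order $s^{-d}$. Let $0\le\chi\le1$ be a nonzero smooth function, supported in $\mathbb B$, with sufficiently small second derivatives. For $a$ in the subfamily and $\sigma_{a,j}\in\{0,1\}$, define, in standard coordinates at $x_a$,
$$F_{a,\sigma}(y)=\frac38-\frac{\lambda_a(y)}2+c_0\Big\{\sqrt{1+|y|^2}+s^2\sum_j\sigma_{a,j}\,\chi\Big(\frac{y-y_j}s\Big)\Big\}.$$
These functions are convex. By (A.4), $|y|\le C\max(1,\lambda_a(y))$ on $\Omega$. For small $c_0$ we therefore have $F_{a,\sigma}\le1$ on $\Omega$, $F_{a,\sigma}\le0$ outside $H_a$, and $F_{a,\sigma}>0$ on $U_a$.

It follows that $f_\sigma=\max(0,\max_aF_{a,\sigma})$ belongs to $\mathcal G_{c,1}$ and equals $F_{a,\sigma}$ on $U_a$. The coordinates of $\sigma$ act on disjoint sets, and changing one of them changes $f_\sigma$ by order $(k/n)s^{d+4}=1/n$ in squared $L^2(P)$ norm. Neighboring sample laws thus have bounded Kullback–Leibler divergence.

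By Assouad's lemma [20, Theorem 2.12], for any estimator of $\sigma$ there is a $\sigma$ under which the expected fraction of wrong coordinates is at least $c$. This fraction is at most one, so it exceeds $c/2$ with probability at least $c/2$. Apply this to the $\sigma$ whose $f_\sigma$ is nearest to $\tilde g$. The resulting loss is at least
$$c\,\#\mathcal A(k/n)\,s^{-d}/n\asymp w(k/n)\,k^{-4/(d+4)}.$$
Optimizing over $k$ proves the lower bound.

Finally, splitting according to the dyadic size of $nD(X)\le n/2$ gives

$$r_n\le C\sum_{k=2^l\le n}w(k/n)\,b_{2+k}.\tag{A.16}$$

This sum has $O(\log n)$ terms, which proves the comparisons with $\underline r_n$. □

*Proof of Corollary 4.1.* For a polytope, the volume $w_0(\epsilon)$ defined above has order $\epsilon(\log(1/\epsilon))^{d-1}$ as $\epsilon\to0$ [3]. Lemma A.3 gives the order of $v_n$, and (A.16) gives $r_n\le Cb_n$. Part (i) follows from (3.2).

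In case (ii), Lemma A.3 gives $w(\epsilon)\asymp\epsilon^{1-\theta}$ for $\epsilon\le1$. The sum of $k^{1-\theta}b_{2+k}$ over dyadic $k$ converges, so $r_n\asymp v_n/n$ by (A.16). Since $1-\theta<4/(d+4)$, also $\underline r_n\asymp v_n/n$. The last assertion follows from (3.1) and (3.2). □

## References

[1] Arya, S., da Fonseca, G. D. and Mount, D. M. (2012). Polytope approximation and the Mahler volume. *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms*.

[2] Balázs, G., György, A. and Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *Proc. 18th AISTATS*.

[3] Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

[4] Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

[5] Cheng, Z. and Zhang, Z. (2026). On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.

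[6] Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

[7] Dümbgen, L., Freitag, S. and Jongbloed, G. (2004). Consistency of concave regression with an application to current-status data. *Math. Methods Statist.* **13** 69–81.

[8] Efron, B. (1965). The convex hull of a random set of points. *Biometrika* **52** 331–343.

[9] Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** 1–20.

[10] Gao, F. and Wellner, J. A. (2017). Entropy of convex functions on $\mathbb R^d$. *Constr. Approx.* **46** 565–592.

[11] Ghosal, P. and Sen, B. (2017). On univariate convex regression. *Sankhyā A* **79** 215–253.

[12] Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

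[13] Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

[14] Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* **52**. arXiv:2006.02044.

[15] Liao, Z., Dai, S., Lim, E. and Kuosmanen, T. (2024). Overfitting reduction in convex regression. arXiv:2404.09528.

[16] Lim, E. (2020). The limiting behavior of isotonic and convex regression estimators when the model is misspecified. *Electron. J. Stat.* **14** 2053–2097.

[17] Lim, E. and Glynn, P. W. (2012). Consistency of multidimensional convex regression. *Oper. Res.* **60** 196–208.

[18] Schütt, C. and Werner, E. (1990). The convex floating body. *Math. Scand.* **66** 275–290.

[19] Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.* **39** 1633–1657.

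[20] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[21] Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
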